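\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\KS}{\mathcal{K}}
\newcommand{\good}{\mathcal{G}}

\title{A Short Proof of Bootstrap Validity for Simultaneous Inference\\
in Multiple Matrix-Variate Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Bong, Ren, Smith and Kass proposed a Gaussian bootstrap for testing many
edges at once in several matrix-variate Gaussian graphical models, and bounded
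its error. We give a short proof of their theorem, for the same procedure and
under the same assumptions, with a slightly smaller bound. The leading term of
the test statistic is a vector of Gaussian quadratic forms, so one interpolation
argument compares both the statistic and its bootstrap version with their common
Gaussian limit. The derivative bounds behind this argument follow in a few lines
from the disjointness of certain events. No high-dimensional central limit
theorem, Gaussian comparison theorem or anti-concentration theorem is quoted.
The only outside results are the Hanson--Wright inequality, the size of nets of
the sphere, and Mirsky's inequality.
\end{abstract}

\noindent\textbf{Keywords:} Gaussian graphical model; Parametric bootstrap;
Group Lasso; Stein kernel; Gaussian quadratic form.

\section{Introduction}\label{sec:intro}

A matrix-variate graphical model describes conditional dependence among spatial
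locations whose measurements are also correlated in time. Multi-electrode neural
recordings are a typical example. They come in several sessions, and one often
asks whether any of a large collection of edges is present. Liu, Bong, Ren,
Smith and Kass \cite{LBRSK} answer this question by pooling debiased partial
correlations over sessions and calibrating their maximum with a parametric
bootstrap. Their main result \cite[Theorem 4.3]{LBRSK} bounds the error of this
calibration when both dimensions and the number of sessions may grow. In this
paper we give a simpler proof of that result.

The procedure draws on a long line of work. Its bias correction is due to Liu
\cite{Liu13} and was carried over to matrix-variate data by Chen and Liu
\cite{CL}. Related expansions appear in \cite{JvdG} for one graph and in
\cite{RKFL} for several graphs, and Chang et al.\ \cite{CQYZ} bootstrap the
maximum over an edge set for dependent vector data. The temporal estimator is
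that of Liu and Ren \cite{LR}.

The only earlier proof of the theorem that we know is the one in \cite{LBRSK}.
It adapts the Berry--Esseen theorem of Chernozhukov, Chetverikov and Koike
\cite{CCK} to sub-exponential summands. It also quotes Gaussian comparison and
anti-concentration theorems, a sub-Weibull tail bound, and three lemmas of
\cite{LR}. Recent limit theorems for independent sums \cite{AL,CCKK,LM} sharpen
or extend \cite{CCK}, but each needs a substantial proof of its own. Closest to
our method is the Stein kernel bound of Fang and Koike \cite[Theorem 1.1]{FK};
see also Koike \cite{Koike} on maxima of Gaussian quadratic forms. That bound
rests on an estimate for the derivatives of Gaussian rectangle probabilities,
which goes back to \cite{Bentkus,AHT}, together with Nazarov's inequality
\cite{Nazarov} and a smoothing inequality.

Our proof makes three simplifications.
\begin{enumerate}
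\item We treat the leading term as a vector of Gaussian quadratic forms.
Integration by parts is then exact, and only first and second derivatives of
rectangle probabilities occur. We write each derivative as an expectation over
the event that exactly the differentiated coordinates leave their intervals.
These events are disjoint, which gives the required bound at once
(Lemma~\ref{lem:deriv}). A standard interpolation then recovers the bound of
Fang and Koike (Lemma~\ref{lem:compare}), and it serves as both the limit
theorem and the comparison theorem.
\item We measure every spatial error in the Euclidean norm across groups. One
concentration bound in this norm makes the rest of the spatial analysis
deterministic. Second-order terms are handled by Cauchy--Schwarz, with no
sub-Weibull theory.
\item We compare the banded temporal regression directly with the truncated true
coefficients, by the orthogonality argument of C\'ea's lemma \cite{Cea}. One
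display then covers both bias and variance.
\end{enumerate}
The statements of Lemmas~\ref{lem:deriv} and \ref{lem:compare} are essentially
known, and stronger forms of the first are proved at greater length in
\cite[Lemma 2.2]{FK} and \cite[Lemma 3.1]{AL}. We have not seen the proof by
disjoint events elsewhere. The group Lasso step is the usual one
\cite{LPGT,LBRSK} and is included for completeness.
Sections~\ref{sec:model} and \ref{sec:method} recall the model and the
procedure, Section~\ref{sec:theory} states the results, and the appendices
contain all proofs.

\medskip\noindent\textbf{Notations:}
We write $[r]=\{1,\dots,r\}$, and $\be_i$ for the $i$th standard basis vector.
The symbol $\|\cdot\|_2$ stands for the Euclidean or operator norm,
$\|\cdot\|_F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for the
Frobenius inner product, and $\|\cdot\|_\infty$ for the largest absolute entry.
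The group index $l\in[m]$ is usually suppressed. For a scalar $x=x^{(l)}$ that
depends on the group, put
\[
|x|_1=\sum_l|x^{(l)}|,\qquad |x|_2=\Big(\sum_l|x^{(l)}|^2\Big)^{1/2},
\qquad\text{so that}\quad |x|_2\le|x|_1,\quad |xy|_1\le|x|_2|y|_2 .
\]
A rectangle is a set $\Pi=\{x:a\le x\le b\}$, with coordinatewise inequalities
and possibly infinite endpoints. We set
$\KS(Y,Z)=\sup_\Pi|\P[Y\in\Pi]-\P[Z\in\Pi]|$.

\section{Matrix-variate Gaussian Graphical Model}\label{sec:model}

The data $\mathcal D$ consist of the $p\times q$ matrices
\begin{equation}\label{eq:model}
X^{(k,l)}=(\Psi^{(l)})^{1/2}\,G^{(k,l)}\,(\Sigma^{(l)})^{1/2},
\qquad k\in[n_l],\ l\in[m],
\end{equation}
where all entries of all $G^{(k,l)}$ are independent standard normal variables.
Here $\Psi$ is the temporal and $\Sigma$ the spatial covariance matrix, denoted
by $\Sigma^{(\mathcal T,l)}$ and $\Sigma^{(\mathcal S,l)}$ in \cite{LBRSK}. Let
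\[
\Omega=\Sigma^{-1},\qquad
R_{ij}=\frac{\Omega_{ij}}{\sqrt{\Omega_{ii}\Omega_{jj}}},\qquad
\tau=\frac{\|\Psi\|_F^2}{p},\qquad n_0=\min_l n_l .
\]
Locations $i\ne j$ have partial correlation $\rho_{ij}=-R_{ij}$.

\section{Simultaneous Inference Framework}\label{sec:method}

This section restates the procedure of \cite[Section 3]{LBRSK} in matrix form.

\subsection{Estimation of the Spatial Partial Correlations}

Let $B$ have columns $b_i=\Omega\be_i/\Omega_{ii}$, so that $Xb_i$ is the
residual of the regression of location $i$ on the others. With
$\Phi=B^\top\Sigma B$ we have $\Phi_{ii}=1/\Omega_{ii}$ and
\begin{equation}\label{eq:pop}
B_{ii}=1,\qquad \Sigma b_i=\Phi_{ii}\be_i,\qquad
\Phi_{jj}B_{ji}=\Phi_{ij}=R_{ij}\sqrt{\Phi_{ii}\Phi_{jj}} .
\end{equation}
Put $\hat\Sigma=(n_lp)^{-1}\sum_kX^{(k,l)\top}X^{(k,l)}$. The group Lasso
estimates $\hat b_i^{(1)},\dots,\hat b_i^{(m)}$ jointly minimize
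\begin{equation}\label{eq:lasso}
\frac12\sum_l\frac{n_l}{n_0}\,v^\top\hat\Sigma v
+\gamma_i\sum_{j\ne i}\big|\hat\Sigma_{jj}^{1/2}v_j\big|_2
\end{equation}
over vectors $v=v^{(l)}\in\R^q$ with $i$th coordinate $1$. Let $\hat B$ have
columns $\hat b_i$, and let $M=\hat B^\top\hat\Sigma\hat B$ be the covariance
matrix of the fitted residuals. The bias-corrected estimates are, for all
$i,j\in[q]$,
\begin{equation}\label{eq:debias}
\hat\Phi_{ij}=M_{jj}\hat B_{ji}+M_{ii}\hat B_{ij}-M_{ij},\qquad
\hat R_{ij}=\frac{\hat\Phi_{ij}}{(\hat\Phi_{ii}\hat\Phi_{jj})^{1/2}},\qquad
\hat\rho_{ij}=-\hat R_{ij}.
\end{equation}

\subsection{The Bootstrap Test}\label{sec:test}

Fix a nonempty set $E$ of edges $e=(i,j)$ with $i<j$. (Listing an edge in both
orders would only duplicate a coordinate.) The statistic $\hat T_E$ and its
target $T_E$ have coordinates
\[
\hat T_e=\frac1{\sqrt m}\sum_l\sqrt{n_lp}\,\hat\rho_{ij},\qquad
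T_e=\frac1{\sqrt m}\sum_l\sqrt{n_lp}\,\rho_{ij}.
\]
The asymptotic covariance matrix $S$ of $\hat T_E$ is given by
\begin{equation}\label{eq:S}
S_{ee'}=\frac2m\sum_l\tau\tr(J_eRJ_{e'}R),\qquad
J_e=\tfrac12(\be_i\be_j^\top+\be_j\be_i^\top)
-\tfrac12R_{ij}(\be_i\be_i^\top+\be_j\be_j^\top).
\end{equation}
Appendix~\ref{app:cov} expands this into the formula of \cite{LBRSK}.
Substituting $\hat R$ and $\hat\tau$ for $R$ and $\tau$ gives $\hat S$, and the
bootstrap draws $\hat Z\sim N(0,\hat S)$ given $\mathcal D$. This presupposes
$\hat S\succeq0$. If that fails, we replace $\hat S$ by a nearest positive
semidefinite matrix in $\|\cdot\|_\infty$, which at most doubles
$\|\hat S-S\|_\infty$. The test rejects when $\|\hat T_E\|_\infty$ exceeds
$\hat c_\alpha$, the conditional $(1-\alpha)$-quantile of $\|\hat Z\|_\infty$.

\subsection{Estimation of the Temporal Covariance}

Put $\hat\Gamma=(n_lq)^{-1}\sum_kX^{(k,l)}X^{(k,l)\top}$, whose mean is
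$\Gamma=(\tr\Sigma/q)\Psi$. Let $a_t$ minimize $a^\top\Gamma a$ over
$\be_t+\operatorname{span}\{\be_s:s<t\}$, and let $A$ have rows $a_t^\top$. Thus
$-A_{ts}$, for $s<t$, are the autoregression coefficients. By the normal
equations, $D=A\Gamma A^\top$ is diagonal.

Given a bandwidth $h_l$, let $\hat a_t$ minimize $a^\top\hat\Gamma a$ over
$\be_t+\operatorname{span}\{\be_s:t-h_l\le s<t\}$. Let $\hat A$ have rows
$\hat a_t^\top$, and let $\hat D$ be diagonal with
$\hat D_{tt}=\hat a_t^\top\hat\Gamma\hat a_t$. Clipping the singular values of
$\hat A$ to $[1/\eta,\eta]$ gives $\tilde A$. Finally,
\[
\bar\Gamma=\tilde A^{-1}\hat D\tilde A^{-\top},\qquad
\hat\Psi=p\,\bar\Gamma/\tr\bar\Gamma,\qquad \hat\tau=\|\hat\Psi\|_F^2/p .
\]

\section{Theoretical Properties}\label{sec:theory}

We work under the five assumptions of \cite{LBRSK}. Write $N=n_0p$,
$L=\log(mn_0pq)$ and $L_E=\log(2|E|)$. Limits are taken as $n_0\to\infty$.

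\begin{assumption}\label{as:first}
$n_l\le\kappa_1n_0$ for all $l$.
\end{assumption}
\begin{assumption}
$\tr\Psi^{(l)}=p$ for all $l$.
\end{assumption}
\begin{assumption}
All eigenvalues of all $\Psi^{(l)}$ and $\Sigma^{(l)}$ lie in
$[1/\kappa_3,\kappa_3]$.
\end{assumption}
\begin{assumption}
For each $i$, at most $d$ indices $j\neq i$ have $\Omega^{(l)}_{ij}\ne0$ for some
$l$, where $d\ge1$ and $d\max\{m,L\}/\sqrt{mN}\to0$.
\end{assumption}
\begin{assumption}\label{as:last}
$|A^{(l)}_{ts}|\le\kappa_5(t-s)^{-\alpha_l-1}$ for $s<t$, where $\alpha_l>0$.
With $\alpha_0=\min_l\alpha_l$, we have $L/(n_0q)^{1-1/(\alpha_0+1)}\to0$.
\end{assumption}

The results involve four rates:
\[
\lambda=\sqrt{\frac{m+L}{N}},\qquad \mu=\sqrt{\frac{m+L}{mN}},\qquad
\delta=d\,\frac{m+L}{\sqrt{mN}},\qquad
\omega=\sqrt{\frac{L}{(n_0q)^{1-1/(2\alpha_0+2)}}}.
\]
The assumptions give $\mu\le\lambda\le d\lambda\le\delta\to0$ and $\omega\to0$.
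The tuning parameters satisfy
\begin{equation}\label{eq:tuning}
C_0\lambda\le\gamma_i\le C_1\lambda,\qquad
h_l=\lfloor(n_lq)^{1/(2\alpha_l+2)}\rfloor,\qquad \eta\ge\kappa_3,
\end{equation}
where $C_0,C_1,\eta$ depend only on $\kappa_1,\kappa_3$, and $C_0$ is large
enough. One may use $\alpha_0$ for every $\alpha_l$, since
Assumption~\ref{as:last} then still holds.

Below, $c$ and $C$ are positive constants that depend only on
$\kappa_1,\kappa_3,\kappa_5$ and may vary between occurrences. Every statement
assumes Assumptions~\ref{as:first}--\ref{as:last}, the choices
\eqref{eq:tuning}, and that $n_0$ is sufficiently large. The last condition
means that $n_0\ge3$ and that $\delta$ and $\omega$ are below a small constant.

\begin{remark}
Where the displayed statements of \cite{LBRSK} and their proofs differ, we follow
the proofs.
(i) The weights in \eqref{eq:lasso} are those of its Appendix C, and the
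requirement that $\gamma_i$ dominate the noise ($C_0$ large) is imposed in its
Section C.3.
(ii) The symbol $\rho_{ij}$ in its covariance formula (7) stands for $R_{ij}$,
as in the derivation in its Appendix E.
(iii) The bandwidth in \eqref{eq:tuning} is the one from which its temporal
rates are derived, although Section C.2 prints the exponent $1/(1+\alpha_0)$.
The level $\eta$ is such that the true factor $A$ is not clipped.
(iv) Its remainder bounds are proportional to $d$, so $d\ge1$ is understood.
\end{remark}

\subsection{Non-asymptotic error bounds for the estimates}

Let $H=\hat\Sigma-\Sigma$, and define
\[
\xi_{ij}=\frac{b_i^\top Hb_j}{\sqrt{\Phi_{ii}\Phi_{jj}}},\qquad
\Theta_{ij}=\xi_{ij}-\tfrac12R_{ij}(\xi_{ii}+\xi_{jj}).
\]
All the estimation errors are controlled on a single event $\good$, defined in
Lemma~\ref{lem:event}, with $\P[\good]\ge1-C(mn_0pq)^{-1}$. The next two
propositions are proved in Appendices~\ref{app:spatial} and
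\ref{app:temporal}.

\begin{proposition}\label{prop:spatial}
On $\good$, for all $i,j$,
\[
|\hat R_{ij}-R_{ij}+\Theta_{ij}|_1\le Cd\lambda^2
\qquad\text{and}\qquad |\hat R_{ij}-R_{ij}|_2\le C\lambda .
\]
\end{proposition}

\begin{proposition}\label{prop:temporal}
On $\good$, $\max_l|\hat\tau^{(l)}-\tau^{(l)}|\le C\omega$.
\end{proposition}

\subsection{Validity of the simultaneous edge test}

Let $Z\sim N(0,S)$. We first compare the statistic with $Z$, and then replace
$S$ by its estimate. The proofs are in
Appendices~\ref{app:clt}--\ref{app:power}.

\begin{proposition}\label{prop:clt}
$\displaystyle \KS(\hat T_E-T_E,Z)\le
C\Big(\delta\sqrt{L_E}+\frac{L_E^{3/2}\log N}{\sqrt{mN}}\Big)$.
\end{proposition}

\begin{theorem}\label{thm:main}
With probability at least $1-C(mn_0pq)^{-1}$,
\[
\sup_\Pi\Big|\P[\hat T_E-T_E\in\Pi]-\P[\hat Z\in\Pi\mid\mathcal D]\Big|
\le C\mathcal M,
\]
where the supremum is over rectangles and
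$\mathcal M=\delta\sqrt{L_E}+L_E\{\mu\log(n_0p)+\omega\log(n_0q)\}$.
\end{theorem}

Take $\Pi$ to be a cube centered at $-T_E$. For $|E|\ge2$ this gives
\begin{multline*}
\sup_{x>0}\Big|\P[\|\hat T_E\|_\infty>x]
-\P[\|T_E+\hat Z\|_\infty>x\mid\mathcal D]\Big|\\
\le C\max\Bigg\{d\sqrt{\log|E|}\,\frac{m+L}{\sqrt{mn_0p}},\
\log|E|\log(n_0pq)
\sqrt{\frac{L}{(n_0q)^{1-\frac1{2(\alpha_0+1)}}}+\frac{m+L}{mn_0p}}\Bigg\}.
\end{multline*}
This contains Theorem 4.3 of \cite{LBRSK}, which has two more terms in the
maximum and the larger failure probability $C(mn_0pq)^{-1/2}$.
Theorem~\ref{thm:main} also covers $|E|=1$. Coverage and power follow.

\begin{corollary}\label{cor:power}
For $\alpha\in(0,1)$,
$\big|\P[\|\hat T_E-T_E\|_\infty\le\hat c_\alpha]-(1-\alpha)\big|\le C\mathcal M$.
If $\|T_E\|_\infty\ge C\sqrt{\log(q/\alpha)\max_eS_{ee}}$ with $C$ large enough,
the test rejects with probability at least $1-1/q-C\mathcal M$.
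\end{corollary}

\begin{remark}
The sample size conditions of \cite[Theorem 4.4]{LBRSK} imply $\mathcal M\to0$.
The size of the test then tends to $\alpha$. The power tends to $1$ when
$q\to\infty$, a condition that the proof in \cite{LBRSK} also uses.
\end{remark}

\section{Conclusion}

The bootstrap theorem for multiple matrix-variate graphs follows from
concentration of quadratic forms, deterministic algebra, and one Gaussian
interpolation. Temporal dependence affects the Gaussian approximation only
through the norms of the matrices that define the quadratic forms. The argument
uses the normality of the data in an essential way, through integration by
parts. For non-Gaussian models, general limit theorems such as \cite{CCK,CCKK,LM}
remain the natural tools.

\appendix

\section{Proofs}

We quote three standard results.
\begin{itemize}
\item \emph{Hanson--Wright inequality} \cite[Theorem 1.1]{RV}. For a standard
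normal vector $g$, a square matrix $Q$ and $t>0$,
\begin{equation}\label{eq:HW}
\P\big[|g^\top Qg-\tr Q|>C(\|Q\|_F\sqrt t+\|Q\|_2t)\big]\le2\exp(-t).
\end{equation}
\item \emph{Nets} \cite[Sections 4.2 and 4.4]{Ver}. The unit sphere of $\R^r$
has a $1/4$-net $\mathcal N$ with at most $9^r$ points. For every vector $x$ and
symmetric matrix $K$, $\|x\|_2\le2\max_{v\in\mathcal N}|v^\top x|$ and
$\|K\|_2\le2\max_{v\in\mathcal N}|v^\top Kv|$.
\item \emph{Mirsky's inequality} \cite{Mirsky}. The ordered singular values of
two matrices of equal size satisfy
$\sum_i(s_i(K)-s_i(K'))^2\le\|K-K'\|_F^2$.
\end{itemize}

Stack the vectors $\operatorname{vec}G^{(k,l)}$ of \eqref{eq:model} into one
standard normal vector $g$. For deterministic symmetric matrices $K=K^{(l)}$,
\begin{equation}\label{eq:quad}
\sum_l\tr(KH)=g^\top Qg-\tr Q,\qquad
Q=\bigoplus_{l=1}^m\bigoplus_{k=1}^{n_l}
\frac{(\Sigma^{1/2}K\Sigma^{1/2})\otimes\Psi}{n_lp}.
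\end{equation}
The eigenvalue bounds give
\begin{equation}\label{eq:norms}
\|Q\|_F^2\le\frac CN\sum_l\|K\|_F^2,\qquad
\|Q\|_2\le\frac CN\max_l\|K\|_F .
\end{equation}

\subsection{Preliminary Lemmas}

The first three lemmas are proved in Appendix~\ref{app:lemmas} and the fourth in
Appendix~\ref{app:cov}.

\begin{lemma}\label{lem:event}
There is an event $\good$ with $\P[\good^c]\le C\exp(-L)$ on which:
\begin{enumerate}
\item[(a)] every entry $x$ of $H$, $HB$ and $B^\top HB$ satisfies
$|x|_2\le C\lambda$;
\item[(b)] in each group, every principal submatrix of $\hat\Gamma-\Gamma$ on at
most $h_l+1$ consecutive indices has operator norm at most $C\omega$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:deriv}
For a rectangle $\Pi$ and $t>0$, let $f_t(x)=\P[x+\sqrt t\,Z\in\Pi]$. Then, for
all $x$,
\[
\sum_j|\partial_jf_t(x)|\le C\sqrt{L_E/t},\qquad
\sum_{j,k}|\partial_{jk}f_t(x)|\le CL_E/t .
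\]
\end{lemma}

\begin{lemma}\label{lem:compare}
Let $W$ be an integrable random vector in $\R^E$ and $V$ a random matrix such
that
\begin{equation}\label{eq:stein}
\E[W^\top\nabla f(W)]=\E\langle V,\nabla^2f(W)\rangle
\end{equation}
for all smooth $f$ with bounded derivatives. Suppose
$\E\|V-S\|_\infty\le\Delta$, where $0<\Delta\le1/2$. Then, for every random
vector $Y$ and every $\varepsilon\ge0$,
\[
\KS(Y,Z)\le CL_E\Delta\log(1/\Delta)+C\varepsilon\sqrt{L_E}
+\P[\|Y-W\|_\infty>\varepsilon].
\]
\end{lemma}

\begin{lemma}\label{lem:cov}
For $e=(i,j)\in E$ let $W_e=m^{-1/2}\sum_l\sqrt{n_lp}\,\Theta_{ij}$. Then
$W_e=g^\top Q_eg-\tr Q_e$ for symmetric matrices $Q_e$ with
\[
\|Q_e\|_F\le C,\qquad \|Q_e\|_2\le C/\sqrt{mN},\qquad
2\tr(Q_eQ_{e'})=S_{ee'}.
\]
Moreover, $\|S\|_\infty\le C$ and $S\succeq\kappa_3^{-4}I$.
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:spatial}}\label{app:spatial}

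Work on $\good$. Let $U=\hat B-B$ have columns $u_i$, and note that $U_{ii}=0$.

\emph{Group Lasso error.} Fix $i$, and let $\mathcal S$ be the set of the at most
$d$ indices $j\ne i$ with $B_{ji}\ne0$ in some group. Put
\[
\mathcal Q=\sum_l\frac{n_l}{n_0}u_i^\top\hat\Sigma u_i,\qquad
\mathcal P=\sum_j|\hat\Sigma_{jj}^{1/2}U_{ji}|_2,\qquad
\mathcal P_{\mathcal S}=\sum_{j\in\mathcal S}|\hat\Sigma_{jj}^{1/2}U_{ji}|_2 .
\]
Lemma~\ref{lem:event}(a) gives $c\le\hat\Sigma_{jj}\le C$. With Cauchy--Schwarz
over $l$ it also gives, for every $j$,
\begin{equation}\label{eq:holder}
|u_i^\top Hb_j|_1\le\sum_k|U_{ki}|_2|(HB)_{kj}|_2\le C\lambda\mathcal P,\qquad
|u_i^\top Hu_i|_1\le C\lambda\Big(\sum_k|U_{ki}|_2\Big)^2\le C\lambda\mathcal P^2.
\end{equation}
Compare the values of \eqref{eq:lasso} at $\hat b_i$ and at $b_i$. By
\eqref{eq:pop}, $u_i^\top\hat\Sigma b_i=u_i^\top Hb_i$, so the cross term is at
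most $\gamma_i\mathcal P/2$ in absolute value once $C_0$ is large. The penalty
decreases by at most
$\gamma_i\{\mathcal P_{\mathcal S}-(\mathcal P-\mathcal P_{\mathcal S})\}$.
Hence $\mathcal Q+\gamma_i\mathcal P\le4\gamma_i\mathcal P_{\mathcal S}$. In
particular $\mathcal Q\le C\lambda\mathcal P$, and
\[
\mathcal P^2\le16\mathcal P_{\mathcal S}^2\le Cd\sum_lu_i^\top\Sigma u_i
\le Cd(\mathcal Q+\lambda\mathcal P^2)\le Cd\lambda(\mathcal P+\mathcal P^2).
\]
Since $d\lambda$ is small, we conclude that
\begin{equation}\label{eq:rates}
\mathcal P\le Cd\lambda,\qquad \mathcal Q\le Cd\lambda^2 .
\end{equation}

\emph{Expansion.} Write $x\equiv y$ when $|x-y|_1\le Cd\lambda^2$. This relation
is preserved under multiplication by bounded quantities, and it implies
$|x-y|_2\le C\lambda$. By \eqref{eq:holder} and \eqref{eq:rates},
$u_i^\top Hb_j\equiv0$. By Cauchy--Schwarz and \eqref{eq:rates},
$u_i^\top\hat\Sigma u_j\equiv0$. Put $\phi=B^\top HB$. Expanding
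$M_{ij}=(b_i+u_i)^\top\hat\Sigma(b_j+u_j)$ and using \eqref{eq:pop},
\[
M_{ij}\equiv\Phi_{ij}+\phi_{ij}+\Phi_{jj}U_{ji}+\Phi_{ii}U_{ij}.
\]
In particular $M_{jj}\equiv\Phi_{jj}+\phi_{jj}$, so
$|M_{jj}-\Phi_{jj}|_2\le C\lambda$. As $|U_{ji}|_2\le Cd\lambda$, we get
$(M_{jj}-\Phi_{jj})U_{ji}\equiv0$, and therefore
\[
M_{jj}\hat B_{ji}\equiv\Phi_{ij}+\phi_{jj}B_{ji}+\Phi_{jj}U_{ji}
=\Phi_{ij}(1+\xi_{jj})+\Phi_{jj}U_{ji}.
\]
Substitute these two displays into \eqref{eq:debias}. The terms in $U$ cancel,
and for all $i,j$,
\[
x_{ij}:=\frac{\hat\Phi_{ij}-\Phi_{ij}}{\sqrt{\Phi_{ii}\Phi_{jj}}}
\equiv-\xi_{ij}+R_{ij}(\xi_{ii}+\xi_{jj}).
\]
Thus $x_{ii}\equiv\xi_{ii}$ and $|x_{ij}|_2\le C\lambda$. By Taylor's formula,
\[
\hat R_{ij}=\frac{R_{ij}+x_{ij}}{\sqrt{(1+x_{ii})(1+x_{jj})}}
\equiv R_{ij}+x_{ij}-\tfrac12R_{ij}(x_{ii}+x_{jj})\equiv R_{ij}-\Theta_{ij},
\]
because the remainder is at most $C(x_{ij}^2+x_{ii}^2+x_{jj}^2)$, whose sum over
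$l$ is at most $C\lambda^2$. This is the first claim. The second follows from
$|\Theta_{ij}|_2\le C\lambda$. \qed

\subsection{Proof of Proposition~\ref{prop:temporal}}\label{app:temporal}

Work on $\good$ and fix a group. The eigenvalues of $\Gamma$ lie in $[c,C]$, and
their ratios are at most $\kappa_3^2$. Since $\|a_t\|_2\ge1$ and $a_t$ is a
minimizer, $\lambda_{\min}(\Gamma)\le D_{tt}\le\Gamma_{tt}$. The matrix
$D^{-1/2}A\Gamma^{1/2}$ is orthogonal, so the singular values of $A$ lie in
$[1/\kappa_3,\kappa_3]\subseteq[1/\eta,\eta]$.

Fix $t$, write $a=a_t$ and $\hat a=\hat a_t$, and obtain $\bar a$ from $a$ by
setting the coordinates $s<t-h_l$ to zero. By Assumption~\ref{as:last},
\[
\|a-\bar a\|_2^2\le2\kappa_5^2(h_l+1)^{-2\alpha_l-1}\le C\omega^2 .
\]
The vector $v=\hat a-\bar a$ is supported on $\{t-h_l,\dots,t-1\}$, so the two
sets of normal equations give $v^\top\hat\Gamma\hat a=0=v^\top\Gamma a$. By
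Lemma~\ref{lem:event}(b),
\[
c\|v\|_2^2\le v^\top\hat\Gamma v
=v^\top(\Gamma-\hat\Gamma)\bar a+v^\top\Gamma(a-\bar a)\le C\omega\|v\|_2 .
\]
Hence $\|\hat a-a\|_2\le C\omega$, and
\[
|\hat D_{tt}-D_{tt}|\le|\hat a^\top(\hat\Gamma-\Gamma)\hat a|
+|\hat a^\top\Gamma\hat a-a^\top\Gamma a|\le C\omega .
\]
Clipping moves each singular value of $\hat A$ to the nearest point of an
interval that contains those of $A$. Mirsky's inequality therefore gives
$\|\tilde A-\hat A\|_F\le\|A-\hat A\|_F\le C\omega\sqrt p$. Consequently both
$\hat D-D$ and $\tilde A^{-1}-A^{-1}=\tilde A^{-1}(A-\tilde A)A^{-1}$ have
Frobenius norm at most $C\omega\sqrt p$.

All factors in $\bar\Gamma=\tilde A^{-1}\hat D\tilde A^{-\top}$ and
$\Gamma=A^{-1}DA^{-\top}$ have bounded operator norm, so
$\|\bar\Gamma-\Gamma\|_F\le C\omega\sqrt p$. The numbers $\|\Gamma\|_F/\sqrt p$
and $\tr\Gamma/p$ lie in $[c,C]$ and change by at most $C\omega$ when $\Gamma$ is
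replaced by $\bar\Gamma$. The square of their ratio is $\tau$ before this
replacement and $\hat\tau$ after it. \qed

\subsection{Proof of Proposition~\ref{prop:clt}}\label{app:clt}

Let $W$ be as in Lemma~\ref{lem:cov}. On $\good$,
Proposition~\ref{prop:spatial} gives
\[
\|\hat T_E-T_E-W\|_\infty\le C\sqrt{N/m}\;d\lambda^2=C\delta .
\]
Gaussian integration by parts gives
$\E[(g^\top Q_eg-\tr Q_e)F(g)]=\E[(Q_eg)^\top\nabla F(g)]$ for smooth $F$ of
polynomial growth together with its gradient. Taking $F(g)=\partial_ef(W)$ and
summing over $e$ yields \eqref{eq:stein} with
\[
V_{ee'}=2g^\top Q_eQ_{e'}g,\qquad \E V=S .
\]
By Lemma~\ref{lem:cov}, $\|Q_eQ_{e'}\|_F\le C/\sqrt{mN}$ and
$\|Q_eQ_{e'}\|_2\le C/(mN)$. Apply \eqref{eq:HW}, take a union bound over the
$|E|^2$ pairs, and integrate the tail. Since $L_E\le2L\le2N$, this gives
\[
\E\|V-S\|_\infty\le\Delta:=C\sqrt{L_E/(mN)} .
\]
Here $\Delta\le C\mu\le1/2$. Since $m\le N$, we may take $C$ so large that
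$\Delta\ge1/N$. Now apply Lemma~\ref{lem:compare} with $Y=\hat T_E-T_E$ and
$\varepsilon=C\delta$, and use $\P[\good^c]\le C/N\le C\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

In \eqref{eq:S}, $\tr(J_eRJ_{e'}R)$ is a fixed polynomial in six entries of $R$.
On $\good$ the entries of $R$ and $\hat R$ are bounded, as are $\tau$ and
$\hat\tau$. Propositions~\ref{prop:spatial} and \ref{prop:temporal}, with
$|x|_1\le\sqrt m\,|x|_2$, therefore give
\[
\|\hat S-S\|_\infty\le C\max_l|\hat\tau-\tau|
+\frac Cm\max_{i,j}|\hat R_{ij}-R_{ij}|_1\le\Delta:=C(\omega+\mu).
\]
Given $\mathcal D$, the Gaussian vector $\hat Z$ satisfies \eqref{eq:stein} with
$V=\hat S$. Apply Lemma~\ref{lem:compare} conditionally, with $Y=W=\hat Z$ and
$\varepsilon=0$. Since $\mu\ge(n_0p)^{-1/2}$ and $\omega\ge(n_0q)^{-1/2}$, on
$\good$ we obtain
\begin{equation}\label{eq:boot}
\sup_\Pi\big|\P[\hat Z\in\Pi\mid\mathcal D]-\P[Z\in\Pi]\big|
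\le CL_E\Big(\mu\log\frac1\mu+\omega\log\frac1\omega\Big)\le C\mathcal M .
\end{equation}
The bound in Proposition~\ref{prop:clt} is also at most $C\mathcal M$, because
$L_E/(mN)\le2\mu^2$. The triangle inequality completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:power}}\label{app:power}

The distribution function $F$ of $\|Z\|_\infty$ is continuous and strictly
increasing on $[0,\infty)$. By \eqref{eq:boot},
$|F(\hat c_\alpha)-(1-\alpha)|\le C\mathcal M$ on $\good$. By
Proposition~\ref{prop:clt}, $\zeta=F(\|\hat T_E-T_E\|_\infty)$ satisfies
$|\P[\zeta\le u]-u|\le C\mathcal M$ for $u\in[0,1]$. On $\good$, the coverage
event $\{\zeta\le F(\hat c_\alpha)\}$ lies between the events
$\{\zeta\le1-\alpha\mp C\mathcal M\}$. As $\P[\good^c]\le C\mathcal M$, the first
claim follows.

The Gaussian tail bound and a union bound give
$\hat c_\alpha\le C\sqrt{\log(q/\alpha)}$ on $\good$. Together with
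Proposition~\ref{prop:clt}, they also give
$\P[\|\hat T_E-T_E\|_\infty>C\sqrt{\log q}]\le1/q+C\mathcal M$. The second claim
follows from $S_{ee}\ge c$ and the triangle inequality. \qed

\section{Proofs of the Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:event}}

(a) Since $\|b_i\|_2\le\kappa_3^2$, each of the $3q^2$ entries has the form
$x=\tr(KH)$ with $K$ symmetric and $\|K\|_F\le C$. For a unit vector $v\in\R^m$,
\eqref{eq:quad} and \eqref{eq:norms} express $\sum_lv_lx^{(l)}$ as a centered
quadratic form with $\|Q\|_F\le C/\sqrt N$ and $\|Q\|_2\le C/N$. Apply
\eqref{eq:HW} with $t=3(m+L)$ at each point of a net. All entries then satisfy
$|x|_2\le C(\lambda+\lambda^2)\le C\lambda$, except with probability at most
$6q^29^m\exp(-t)\le6\exp(-L)$.

(b) For a unit vector $v\in\R^p$, $v^\top(\hat\Gamma-\Gamma)v$ is the centered
quadratic form with matrix
\[
Q=\bigoplus_{k=1}^{n_l}\frac{\Sigma\otimes(\Psi^{1/2}vv^\top\Psi^{1/2})}{n_lq},
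\qquad \|Q\|_F\le\frac C{\sqrt{n_lq}},\qquad \|Q\|_2\le\frac C{n_lq}.
\]
Apply \eqref{eq:HW} with $t=3(h_l+L)\le6n_lq\,\omega^2$ at each point of a net
of the unit vectors supported on a window of at most $h_l+1$ consecutive
indices. It suffices to consider $p$ windows in each group. The bound $C\omega$
then holds except with probability at most
$\sum_l2p\,9^{h_l+1}\exp(-3h_l-3L)\le18\exp(-L)$. \qed

\subsection{Proof of Lemma~\ref{lem:deriv}}

Write $\Pi=\prod_jI_j$, and first consider $f(x)=\P[x+z\in\Pi]$ with $z$ standard
normal in $\R^E$. Let
\[
\mathcal J=\{j:x_j+z_j\notin I_j\}
\]
be the random set of violated constraints, so that
$f(x)=\prod_j(1-\P[j\in\mathcal J])$. Differentiating the normal density shows
that the first two derivatives of $\P[j\in\mathcal J]$ in $x_j$ are
$\E[z_j;\,j\in\mathcal J]$ and $\E[z_j^2-1;\,j\in\mathcal J]$, where a semicolon
restricts the expectation to an event. By independence, for $j\ne k$,
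\[
\partial_jf=-\E[z_j;\,\mathcal J=\{j\}],\quad
\partial_{jj}f=-\E[z_j^2-1;\,\mathcal J=\{j\}],\quad
\partial_{jk}f=\E[z_jz_k;\,\mathcal J=\{j,k\}].
\]
Different values of $\mathcal J$ define disjoint events. Hence
\[
\sum_j|\partial_jf|\le\E\|z\|_\infty\le C\sqrt{L_E},\qquad
\sum_{j,k}|\partial_{jk}f|\le1+2\E\|z\|_\infty^2\le CL_E .
\]
By Lemma~\ref{lem:cov}, $\sqrt t\,Z$ has the law of $\sigma z+Z'$, where
$\sigma^2=t\kappa_3^{-4}$ and $Z'$ is an independent Gaussian vector. Condition
on $Z'$, apply the last display to the rectangle $(\Pi-Z')/\sigma$ at the point
$x/\sigma$, and average. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}

Take $Z$ independent of $(Y,W,V)$, put $s=\Delta^4$, and let
\[
W_t=\sqrt{1-t}\,W+\sqrt{t+s}\,Z,\qquad 0\le t\le1 .
\]
For any rectangle, $\P[W_t\in\Pi]=\E f_{t+s}(\sqrt{1-t}\,W)$, which is continuous
on $[0,1]$. The functions $f_{t+s}$ have derivatives of every order bounded
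uniformly in $t$, and they satisfy the heat equation
$\partial_tf_{t+s}=\frac12\langle S,\nabla^2f_{t+s}\rangle$. For $t<1$,
differentiate and apply \eqref{eq:stein} to $x\mapsto f_{t+s}(\sqrt{1-t}\,x)$:
\[
\frac{\mathrm d}{\mathrm dt}\P[W_t\in\Pi]
=\tfrac12\E\big\langle S-V,(\nabla^2f_{t+s})(\sqrt{1-t}\,W)\big\rangle .
\]
By Lemma~\ref{lem:deriv} this is at most $CL_E\Delta/(t+s)$ in absolute value.
Integrating,
\begin{equation}\label{eq:path}
\KS(W_0,W_1)\le CL_E\Delta\log(1/\Delta).
\end{equation}

Both $\|W_0-W\|_\infty$ and $\|W_1-Z\|_\infty$ are at most
$\Delta^2\|Z\|_\infty$. By Markov's inequality, this exceeds $\Delta$ with
probability at most $\Delta\E\|Z\|_\infty\le C\Delta\sqrt{L_E}$. For
$\Pi=\{a\le x\le b\}$ and $r\in\R$, let $\Pi^r=\{a-r\le x\le b+r\}$, with $r$
added to every coordinate. Take $r=\varepsilon+2\Delta$. Passing from $Y$ to
$W_0$, from $W_0$ to $W_1$ by \eqref{eq:path}, and from $W_1$ to $Z$, we get
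\[
\P[Z\in\Pi^{-r}]-\varrho\le\P[Y\in\Pi]\le\P[Z\in\Pi^r]+\varrho,
\]
where $\varrho=CL_E\Delta\log(1/\Delta)+\P[\|Y-W\|_\infty>\varepsilon]$.

Finally, $\Pi^r\setminus\Pi^{-r}$ is covered by
$\{x\le b+r\}\setminus\{x\le b-r\}$ and $\{x\ge a-r\}\setminus\{x\ge a+r\}$. Each
is the difference of two nested orthants that are translates of one another by
$2r$ in every coordinate. The gradient bound of Lemma~\ref{lem:deriv}, with
$t=1$, gives $\P[Z\in\Pi^r\setminus\Pi^{-r}]\le Cr\sqrt{L_E}$. The lemma follows.
\qed

\section{The Asymptotic Covariance of the Edge-wise Statistics}\label{app:cov}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Let $\tilde B$ have columns $b_i/\sqrt{\Phi_{ii}}$, so that
$\xi=\tilde B^\top H\tilde B$ and $\tilde B^\top\Sigma\tilde B=R$. Since
$\Theta_{ij}=\tr(J_e\xi)$, the variable $W_e$ has the form \eqref{eq:quad} with
\[
K=\sqrt{n_lp/m}\;\tilde BJ_e\tilde B^\top,\qquad \|K\|_F\le C\sqrt{N/m}.
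\]
The bounds on $Q_e$ follow from \eqref{eq:norms}. Multiplying the blocks in
\eqref{eq:quad},
\[
2\tr(Q_eQ_{e'})=2\sum_l\frac{n_l}{(n_lp)^2}\,\frac{n_lp}{m}\,
\|\Psi\|_F^2\tr(J_eRJ_{e'}R)=S_{ee'},
\]
and in particular $\|S\|_\infty\le C$.

For the lower bound, note that $\tau\ge(\tr\Psi/p)^2=1$ and
$R\succeq\kappa_3^{-2}I$. Given $v\in\R^E$, the matrix $J=\sum_ev_eJ_e$ has the
entry $v_e/2$ in positions $(i,j)$ and $(j,i)$ for each $e=(i,j)$. Thus
$2\|J\|_F^2\ge\|v\|_2^2$, and
\[
v^\top Sv=\frac2m\sum_l\tau\,\|R^{1/2}JR^{1/2}\|_F^2
\ge\kappa_3^{-4}\|v\|_2^2 . \qedhere
\]
\end{proof}

To match \eqref{eq:S} with \cite[Eq.~(7)]{LBRSK}, let $e=(i,j)$ and
$e'=(i',j')$. Multiplying out gives
\begin{align*}
2\tr(J_eRJ_{e'}R)={}&R_{ii'}R_{jj'}+R_{ij'}R_{ji'}
+\tfrac12R_{ij}R_{i'j'}\big(R_{ii'}^2+R_{ij'}^2+R_{ji'}^2+R_{jj'}^2\big)\\
&-R_{i'j'}\big(R_{ii'}R_{ji'}+R_{ij'}R_{jj'}\big)
-R_{ij}\big(R_{ii'}R_{ij'}+R_{ji'}R_{jj'}\big),
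\end{align*}
which is the bracket in that equation. It is the classical Pearson--Filon formula
for the asymptotic covariance of two sample correlations.

\end{document}
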